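\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rn}{{\mathcal R}_n}

\title{A short proof of an error estimate for the exponential of negative
Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we study the approximation of $\exp(A)$ by the inverse of the
degree $n$ Taylor polynomial of $\exp(-A)$, where $A$ is Hermitian with
nonpositive eigenvalues. Hecht, Kaber, Perrin, Plagne and Salomon proved that if
$n$ exceeds twice the spectral radius, the error in the spectral norm is at most
the scalar error at the leftmost eigenvalue. We derive this theorem in a few
lines from one algebraic identity, without differentiating the error or
estimating a Taylor remainder. We also give a short proof of their result on the
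uniqueness and the location of the maximum of the scalar error on the negative
half-axis.
\end{abstract}

\begin{keywords}
Matrix exponential, Hermitian matrices, Pad\'e approximation, Taylor series,
Truncation error.
\end{keywords}

\section{Introduction}

Solving a linear system $u'(t)=Au(t)$, such as a heat equation discretized in
space, amounts to evaluating a matrix exponential. Among the many ways of doing
so (see Moler and Van Loan~\cite{MVL}), rational approximations are well suited
to parallel machines, since a partial fraction expansion splits the work into
independent linear systems~\cite{GS}.

Hecht, Kaber, Perrin, Plagne and Salomon~\cite{HKPPS} base such an algorithm on
the Pad\'e approximant of index $(0,n)$,
\[
\Rn(z):=\frac{1}{\exp_n(-z)},\qquad \exp_n(z):=\sum_{k=0}^n\frac{z^k}{k!}.
\]
Cody, Meinardus and Varga~\cite[Lemma~1]{CMV} had shown that
$|\Rn(x)-\exp(x)|\le 2^{-n}$ for all $x\le 0$. The main theorem
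of~\cite{HKPPS}, numbered 3.2 there, takes the size of the spectrum into account.
It states that if $A$ is Hermitian with nonpositive eigenvalues and spectral
radius $\varrho(A)$, and if $n>2\varrho(A)$ is even, then
\begin{equation}\label{eq:goal}
\|\exp(A)-\Rn(A)\|_2\le \Rn(-\varrho(A))-\exp(-\varrho(A)).
\end{equation}

The only earlier proof we know of is the original one. It rests
on~\cite[Proposition~2.4]{HKPPS}, according to which the scalar error has a single
peak on the negative half-axis, at a point $\xi_n$ with $n/2\le-\xi_n\le n+2$.
The derivative of the error is first reduced to an auxiliary function, whose sign
is followed through $n+1$ further differentiations. The lower bound on $-\xi_n$
comes from majorizing the Taylor remainder by a geometric series, and the upper
bound from a separate lemma on the incomplete gamma function. For~\eqref{eq:goal}
alone, that argument can be pruned, but the computation of the derivative and the
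estimate of the remainder are still needed.

In the present work, we avoid both steps by looking at the \emph{reciprocal} of
the error. It is a sum of two functions, each of which is visibly decreasing on
the relevant interval, see~\eqref{eq:key}. The only analytic fact required is that
$y^ke^{-2y}$ increases on $[0,k/2]$. This gives~\eqref{eq:goal} for $n\ge1$ of
either parity, under the slightly weaker condition $n+1\ge2\varrho(A)$.
Expressing the error through the Taylor remainder is classical, and is done in
particular in~\cite{HKPPS}. We have not found the use of~\eqref{eq:key} in the
literature. Related maximization problems, for the remainder with a power weight,
are studied by Janssen~\cite{Janssen}.

The note has two further sections. Section~\ref{sec:scal} deals with the scalar
error and Section~\ref{sec:mat} with matrices. \emph{The whole proof
of~\eqref{eq:goal} consists of Proposition~\ref{pro:mono} and the diagonalization
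in Theorem~\ref{thm:main}.} Section~\ref{sec:max} is a complement, in which we
recover all of~\cite[Proposition~2.4]{HKPPS} by a shorter argument. We work in
exact arithmetic, and do not revisit the study of rounding errors
in~\cite{HKPPS}.

\section{The scalar case}\label{sec:scal}

Throughout, $n\ge1$ is an integer. We describe the negative half-axis by $x=-y$
and set
\[
\delta_n(y):=\Rn(-y)-\exp(-y)=\frac1{\exp_n(y)}-e^{-y},\qquad y\ge0.
\]
We have $\delta_n(0)=0$, and $\delta_n(y)>0$ for $y>0$ because
$0<\exp_n(y)<e^y$.

\subsection{Monotonicity of the error}

\begin{proposition}\label{pro:mono}
The function $\delta_n$ is strictly increasing on $[0,\frac{n+1}2]$.
\end{proposition}

\begin{proof}
For $y>0$, we have
\begin{equation}\label{eq:key}
\frac1{\delta_n(y)}=\frac{e^{2y}}{e^y-\exp_n(y)}-e^y
=\Bigg(\sum_{k=n+1}^{+\infty}\frac{y^ke^{-2y}}{k!}\Bigg)^{-1}-e^y.
\end{equation}
The function $y^ke^{-2y}$, whose derivative is $(k-2y)y^{k-1}e^{-2y}$, increases
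on $[0,k/2]$. Every term of the series is thus positive and increasing on
$]0,\frac{n+1}2]$. Hence $1/\delta_n$ is strictly decreasing on this interval.
Since $\delta_n$ is positive there and $\delta_n(0)=0$, the result follows.
\end{proof}

\subsection{Location of the maximum}\label{sec:max}

The next statement is not used in the proof of Theorem~\ref{thm:main}. With
$\eta_n=-\xi_n$, it is~\cite[Proposition~2.4]{HKPPS}, the lower bound being
raised from $n/2$ to $(n+1)/2$. We start from the expression of the derivative
used there, and normalize it so that its sign is governed by a product of two
increasing functions.

\begin{proposition}\label{pro:max}
There exists $\eta_n$ such that $\delta_n$ is strictly increasing on $[0,\eta_n]$
and strictly decreasing on $[\eta_n,+\infty[$. It satisfies
\[
\frac{n+1}2\le\eta_n<n+2.
\]
\end{proposition}

\begin{proof}
Let $y>0$. We write $p=\exp_n(y)$ and $t=y^n/n!=p-p'$, and define
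\[
m(y):=\frac{yp'}{p}=\frac1p\sum_{k=0}^n k\,\frac{y^k}{k!},\qquad
w(y):=\frac{e^y-p}{yt}=\sum_{j=0}^{+\infty}\frac{n!\,y^j}{(n+1+j)!}.
\]
From $\delta_n'=e^{-y}-p'/p^2$, we get
\begin{equation}\label{eq:sign}
e^yp^2\,\delta_n'=p^2-e^yp'=pt-(e^y-p)p'=pt\,(1-mw).
\end{equation}
The function $w$ is positive and increasing. So is $m$, by the classical variance
identity for a polynomial with positive coefficients:
\[
y\,m'=\frac1p\sum_{k=0}^n k^2\frac{y^k}{k!}-m^2
=\frac1p\sum_{k=0}^n(k-m)^2\frac{y^k}{k!}>0.
\]
The product $mw$ is therefore strictly increasing, and it tends to $0$ as
$y\to0$.

Since $p'\ge y^{n-1}/(n-1)!=nt/y$, we have $p\le(1+y/n)p'$, that is,
$m\ge ny/(n+y)$. Taking $y=n+2$ and keeping three terms of $w$, we obtain
\[
(mw)(n+2)\ge\frac{n(n+2)}{2(n+1)^2}\left(2+\frac{n+2}{n+3}\right)
\ge\frac38\cdot\frac{11}4>1.
\]
Thus $mw$ crosses the value $1$ exactly once, at a point $\eta_n<n+2$,
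and~\eqref{eq:sign} gives the variations of $\delta_n$. The lower bound follows
from Proposition~\ref{pro:mono}.
\end{proof}

\begin{remark}\label{rem:lim}
The lower bound is asymptotically exact, i.e., $\eta_n/n\to1/2$. Indeed, fix
$\theta\in\,]\frac12,1[$ and let $y=\theta n$. In the sums
\[
yw=\sum_{j=1}^{+\infty}\frac{y^j}{(n+1)\cdots(n+j)},\qquad
\frac{p'}t=\sum_{j=1}^n\frac{n(n-1)\cdots(n-j+1)}{y^j},
\]
all terms are positive, and those of index $j$ tend to $\theta^j$ and
$\theta^{-j}$ respectively as $n\to\infty$. Hence
$\liminf yw\ge\theta/(1-\theta)>1$ and $p'/t\to+\infty$, so that
$p'/p=p'/(p'+t)\to1$. It follows that $mw=(p'/p)\,yw>1$, i.e.,
$\eta_n<\theta n$, for $n$ large enough.
\end{remark}

\section{Approximation of the exponential of Hermitian matrices}\label{sec:mat}

Let $A\in{\mathcal M}_d(\mathbb C)$ be Hermitian with
$\operatorname{Spec}(A)\subset\,]-\infty,0]$. Since $\exp_n\ge1$ on
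$[0,+\infty[$, the function $\Rn$ has no pole on the spectrum of $A$, and
$\Rn(A)=[\exp_n(-A)]^{-1}$ is well defined. This is also the matrix obtained by
substituting $A$ into the partial fraction expansion of $\Rn$, as is done
in~\cite{HKPPS}: both multiply an eigenvector of eigenvalue $\lambda$ by
$\Rn(\lambda)$.

\begin{theorem}\label{thm:main}
Let $A$ be Hermitian with $\operatorname{Spec}(A)\subset\,]-\infty,0]$ and
spectral radius $\varrho(A)$. If $n\ge1$ and $n+1\ge2\varrho(A)$, in particular
if $n>2\varrho(A)$, then
\[
\|\exp(A)-\Rn(A)\|_2=\Rn(-\varrho(A))-\exp(-\varrho(A)).
\]
\end{theorem}

\begin{proof}
Write $A=P\operatorname{diag}(-y_i)P^*$ with $P$ unitary and $y_i\ge0$, so that
$\max_i y_i=\varrho(A)\le\frac{n+1}2$. Then
$\Rn(A)-\exp(A)=P\operatorname{diag}(\delta_n(y_i))P^*$. Since $\delta_n\ge0$,
Proposition~\ref{pro:mono} gives
\[
\|\exp(A)-\Rn(A)\|_2=\max_i\delta_n(y_i)=\delta_n(\varrho(A)).
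\]
\end{proof}

\begin{remark}[Range of validity]
By Proposition~\ref{pro:max}, the same proof applies whenever
$\varrho(A)\le\eta_n$. For any $\varrho>\eta_n$, on the other hand, the matrix
$\operatorname{diag}(-\eta_n,-\varrho)$ violates~\eqref{eq:goal}, because
$\delta_n(\eta_n)>\delta_n(\varrho)$. In view of Remark~\ref{rem:lim}, the
factor $2$ in the hypothesis $n>2\varrho(A)$ cannot be replaced by a smaller
constant independent of $n$.
\end{remark}

\end{document}
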